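# A Short Proof That Adaptive Backtracking Preserves Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov's method can be run without knowing the Lipschitz constant, by computing both the step-size and the momentum from a backtracking estimate. Cavalcanti, Lessard and Wilson showed that, with their adaptive backtracking procedure, this method keeps its accelerated rate on smooth strongly convex problems. Existing proofs switch Lyapunov functions whenever the estimate changes, and must bound the cost of each switch. We give one Lyapunov function that contracts at every iteration, and which a change of estimate can only decrease. The contraction follows from two short inequalities, one for the gradient step and one for the momentum step. We obtain the same rate, with a constant that is smaller by a factor of the order of the squared condition number.

## 1 Introduction

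We study the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is differentiable, $L$-smooth and $m$-strongly convex with $m>0$. That is, for all $x,y$,

$$\frac m2\|y-x\|^2\le D(y,x)\le\frac L2\|y-x\|^2,\qquad D(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle. \tag{1}$$

Let $x^*$ be the minimizer and $Q=L/m$. Starting from $x_0=y_0$, accelerated gradient descent (AGD) with estimates $L_k>m$ iterates

$$y_{k+1}=x_k-\frac1{L_k}\nabla f(x_k),\qquad x_{k+1}=y_{k+1}+\beta_k(y_{k+1}-y_k),\qquad \beta_k=\frac{\sqrt{L_k}-\sqrt m}{\sqrt{L_k}+\sqrt m}. \tag{2}$$

The case $L_k\equiv L$ is classical (Nesterov, 2018). The main convergence theorem of Cavalcanti et al. (2025a) states that (2) remains accelerated when the $L_k$ come from monotone adaptive backtracking. The difficulty is that $x_k$ is built from $L_{k-1}$, while the step taken from $x_k$ uses $L_k$. A Lyapunov function tuned to one estimate is then mistuned for the next. We avoid the mismatch as follows:

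> *tune the analysis once, to an upper bound on all the estimates, and let the current estimate enter only as a weight on the objective.*

**Contributions.**

- In Section 3, we state the accelerated convergence theorem with a constant that is never worse than the published one, and is smaller by a factor of at least $Q^2/4$.
- In Appendix A.3, we prove it without a comparison between Lyapunov functions or the case analysis that this comparison required.
- In Appendix A.2, we derive the step-size bound that the proof needs. The same argument gives the evaluation counts in the two informal theorems of Cavalcanti et al. (2025a).

No earlier result is used without proof, apart from elementary facts about convex functions.

## 2 Adaptive backtracking

### 2.1 Criteria and search procedures

A backtracking call tests a trial step-size $\alpha$ against a criterion, and shrinks it until it is accepted. Fix $\rho\in(0,1)$. *Regular* backtracking replaces a rejected $\alpha$ with $\rho\alpha$. *Adaptive* backtracking (Cavalcanti et al., 2025a) replaces it with $\hat\rho\alpha$, where $\hat\rho$ depends on a violation $v(\alpha)$ defined below.

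The first call starts from a given $\alpha_{\rm init}>0$. The search is *monotone* if each later call starts from the last accepted step-size, and *memoryless* if every call starts from $\alpha_{\rm init}$.

**Armijo condition.** Given $c\in(0,1)$, a point $x$ and a direction $d$, the criterion (Armijo, 1966) is

$$f(x+\alpha d)-f(x)\le c\alpha\langle\nabla f(x),d\rangle. \tag{3}$$

For a rejected trial and a fixed safeguard $\epsilon\in(0,1)$, set

$$v(\alpha)=\frac{f(x+\alpha d)-f(x)}{c\alpha\langle\nabla f(x),d\rangle},\qquad \hat\rho=\max\Big\{\epsilon,\ \rho\frac{1-c}{1-cv(\alpha)}\Big\}.$$

Directions are *gradient related* if $-\langle\nabla f(x),d\rangle\ge c_1\|\nabla f(x)\|^2$ and $\|d\|\le c_2\|\nabla f(x)\|$ for fixed $c_1,c_2>0$.

**Descent lemma.** For a composite objective $f+\psi$ with $\psi$ continuous and convex, let $p$ minimize $\psi(\cdot)+\frac1{2\alpha}\|\cdot-\,x+\alpha\nabla f(x)\|^2$. The criterion is

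$$D(p,x)\le\frac1{2\alpha}\|p-x\|^2. \tag{4}$$

For a rejected trial, set $v(\alpha)=\|p-x\|^2/(2\alpha D(p,x))$ and $\hat\rho=\rho v(\alpha)$.

**Backtracking and AGD.** In (2), $1/L_k$ is the step-size accepted by (3) at $x=x_k$ with $d=-\nabla f(x_k)$. These directions are gradient related with $c_1=c_2=1$.

### 2.2 Related work

Cavalcanti et al. (2025a) analyze (2) with the family of functions

$$f(y)-f(x^*)+\frac m2\big\|x+\sqrt{L_k/m}\,(x-y)-x^*\big\|^2.$$

One lemma shows that the $k$-th function contracts during iteration $k$. A second, longer lemma shows that passing from one function to the next costs at most a factor $(L_k/L_{k-1})^2$. Its proof splits into cases by the sign of an inner product and uses a weighted Young inequality. Xiong et al. (2026) extend this argument to other reference points and lower the exponent to $3/2$, keeping both stages. These are the only proofs for (2) with varying $L_k$ that we know of.

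Calatroni and Chambolle (2019) and d'Aspremont et al. (2021) also prove accelerated linear rates with backtracking. Their methods differ from (2), since they recompute the extrapolated point for each trial estimate.

Several of our ingredients are standard. Lemma 1 is the usual proximal gradient inequality. Applying it at a convex combination of the iterate and the minimizer follows the constant-parameter proof of Beck (2017, Theorem 10.42). Weighting the objective gap by a nonincreasing step-size is the device of Beck and Teboulle (2009) for FISTA.

Lyapunov functions that are not tuned to the momentum in use appear in Li and Wang (2026), who treat arbitrary constant momentum, and in Cavalcanti et al. (2025b), who obtain an unaccelerated global rate when $m$ is estimated. Our contribution is the function (7) together with Lemma 2, which shows that one fixed convex combination serves all estimates at the accelerated rate.

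## 3 Motivation and theoretical results

Set

$$\bar L=\max\Big\{L_0,\ \frac{L}{2(1-c)\rho}\Big\},\qquad \theta=\sqrt{m/\bar L}.$$

Backtracking keeps every estimate at or below $\bar L$, so the rate to be proved is $1-\theta$. An analysis tuned to $L_k$ proves a faster contraction while $L_k<\bar L$, but the final bound discards this gain and still pays for the retuning. We ask only for the factor $1-\theta$ at each iteration.

### 3.1 Theoretical results

The first result concerns the line search alone and does not require convexity.

**Proposition 1 (step-sizes and evaluations).** *Let $f$ satisfy the upper bound in (1). For criterion (3) with gradient related directions, let $\bar\alpha=2(1-c)c_1/(Lc_2^2)$. For criterion (4), let $\bar\alpha=1/L$. Regular and adaptive backtracking both have the following properties.*

1. *Every trial $\alpha\le\bar\alpha$ is accepted. A call started at $\alpha$ terminates with a step-size in $[\min\{\alpha,\rho\bar\alpha\},\alpha]$. Hence all accepted step-sizes are at least $\min\{\alpha_{\rm init},\rho\bar\alpha\}$.*
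2. *Suppose $\epsilon\le\rho$, and let $N=\max\{0,\lceil\log_\rho(\bar\alpha/\alpha_{\rm init})\rceil\}$. The first $k$ calls evaluate the criterion at most $N+k$ times if the search is monotone, and at most $k(N+1)$ times if it is memoryless.*

**Theorem 1 (accelerated convergence).** *Let $f$ satisfy (1) and let $x_0=y_0$. Generate the $L_k$ in (2) by monotone backtracking, adaptive or regular, on the Armijo condition with $c\in[1/2,1)$. If $L_0>m$, then for all $k\ge0$,*

$$f(y_{k+1})-f(x^*)\le\frac{2\bar L}{1+\theta}\,(1-\theta)^k\,\|x_0-x^*\|^2. \tag{5}$$

### 3.2 The scope of the guarantees

The bound of Cavalcanti et al. (2025a) is

$$f(y_{k+1})-f(x^*)\le\Big(1-\sqrt{2(1-c)\rho/Q}\Big)^k\,\frac{Q^2}{4(1-c)^2\rho^2}\,\frac{L+m}2\,\|x_0-x^*\|^2. \tag{6}$$

Its proof tacitly assumes $L_0\le L/(2(1-c)\rho)$, and Example 1 shows that (6) fails for unrestricted $L_0$. Under this assumption $\theta^2=2(1-c)\rho/Q$, so (5) and (6) have the same rate. The constant in (6) is

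$$\frac{L+m}{2\theta^4}\ \ge\ \frac m{\theta^4}\ =\ \frac{\bar L}{\theta^2}\ \ge\ \frac{2\bar L}{1+\theta}.$$

Thus **Theorem 1 implies (6)**. The ratio of the two constants is $(Q+1)(1+\theta)/(4\theta^2)\ge Q^2/4$. Larger values of $L_0$ are covered by the maximum in $\bar L$, which Xiong et al. (2026) also use.

For $\alpha_{\rm init}\ge\bar\alpha$ we have $N\le N':=\lfloor\log_\rho(\bar\alpha/\alpha_{\rm init})\rfloor+1$. So Proposition 1 gives the step-size bounds and the monotone count $N'+k$ of the two informal theorems. Their memoryless count $kN'$ follows as a bound on rejected trials. The accepted trials must be counted in addition (Example 2).

## 4 Extensions and limitations

**Composite objectives.** Let $F=f+\psi$. Replace the gradient step in (2) by the proximal step and enforce (4). Then $y_{k+1}$ minimizes the $L_k$-strongly convex model

$$M(w)=F(w)-D(w,x_k)+\frac{L_k}2\|w-x_k\|^2,$$

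and (4) says that $F(y_{k+1})\le M(y_{k+1})$. Hence

$$F(y_{k+1})+\frac{L_k}2\|y_{k+1}-w\|^2\le M(w)\le F(w)+\frac{L_k-m}2\|x_k-w\|^2,$$

which is Lemma 1 for $F$. The rest of the proof uses only strong convexity of the objective and $m<L_k\le L_{k+1}\le\bar L$. So (5) holds for $F$ and its minimizer, with $\bar L=\max\{L_0,L/\rho\}$.

**Limitations.** As in the original theorem, $m$ must be known and the estimates must be nondecreasing. We prove no rate for AGD with memoryless backtracking.

## A Examples and proofs

### A.1 Examples

These examples justify the two corrections in Section 3.2 and are not used in the proofs. Both take $f(x)=x^2/2$, $m=L=1$ and $x_0=1$.

**Example 1.** If $L_0\ge1/(2(1-c))$, no later trial is rejected, so $L_k\equiv L_0$. For each fixed $k$, (2) gives $f(y_{k+1})\to1/2$ as $L_0\to\infty$. The right side of (6) does not depend on $L_0$ and is below $1/2$ for large $k$. So (6) cannot hold for all $L_0>m$.

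**Example 2.** Take $d=-1$, $c=\rho=1/2$ and $\alpha_{\rm init}=3/2$. Then $\bar\alpha=1$ and $N'=1$. The first trial violates (3), so a single call needs at least two evaluations.

### A.2 Step-size bounds

*Proof of Proposition 1.* Suppose $\alpha$ is rejected. Put $a=\alpha(1-c)/(1-cv(\alpha))$ for criterion (3), and $a=\alpha v(\alpha)$ for criterion (4). We claim that

$$\bar\alpha\le a<\alpha.$$

For (3), rejection forces $d\ne0$, hence $\nabla f(x)\ne0$ and $v(\alpha)<1$. The claim follows from

$$1-c<1-cv(\alpha)=\frac{D(x+\alpha d,x)}{-\alpha\langle\nabla f(x),d\rangle}\le\frac{L\alpha c_2^2}{2c_1}=(1-c)\frac\alpha{\bar\alpha}.$$

For (4), it follows from $\frac1{2\alpha}\|p-x\|^2<D(p,x)\le\frac L2\|p-x\|^2$.

Thus only trials above $\bar\alpha$ are rejected. The next trial is $\rho\alpha$, $\max\{\epsilon\alpha,\rho a\}$ or $\rho a$, and each of these lies in $[\rho\bar\alpha,\max\{\epsilon,\rho\}\alpha]$. This proves part 1.

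If $\epsilon\le\rho$, then $N$ rejections bring the trial from $\alpha_{\rm init}$ down to at most $\rho^N\alpha_{\rm init}\le\bar\alpha$. So a monotone search has at most $N$ rejections in total, and a memoryless search has at most $N$ per call. Each call also has one accepted trial, which proves part 2. ∎

### A.3 Convergence of accelerated gradient descent

We work under the assumptions of Theorem 1. Translate so that $x^*=0$ and $f(x^*)=0$; then $f\ge0$. Part 1 of Proposition 1 gives $m<L_k\le L_{k+1}\le\bar L$. Writing $\theta_k=\sqrt{m/L_k}$, we therefore have

$$\theta\le\theta_k<1,\qquad 0<\beta_k=\frac{1-\theta_k}{1+\theta_k}\le1-\theta.$$

Our Lyapunov function is

$$\boxed{\,V_k=\frac{2f(w_k)}{L_k-m}+\|x_k-w_k\|^2,\qquad w_k=(1-\theta)y_k.\,} \tag{7}$$

**Lemma 1 (gradient step).** *For every $k\ge0$ and every $w$,*

$$f(y_{k+1})+\frac{L_k}2\|y_{k+1}-w\|^2\le f(w)+\frac{L_k-m}2\|x_k-w\|^2.$$

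*Proof.* Let $g=\nabla f(x_k)$. Since $c\ge1/2$, (3) gives $f(y_{k+1})\le f(x_k)-\|g\|^2/(2L_k)$. Substituting $y_{k+1}=x_k-g/L_k$ in the square, the left side is at most

$$f(x_k)+\langle g,w-x_k\rangle+\frac{L_k}2\|x_k-w\|^2.$$

Now apply the lower bound in (1). ∎

**Lemma 2 (momentum step).** *For every $k\ge0$,*

$$f(w_{k+1})+\frac{L_k-m}2\|x_{k+1}-w_{k+1}\|^2\le(1-\theta)\Big(f(y_{k+1})+\frac{L_k}2\|y_{k+1}-w_k\|^2\Big).$$

*Proof.* With $\lambda=\beta_k/(1-\theta)\in[0,1]$, the momentum step reads

$$x_{k+1}-w_{k+1}=\lambda\,(y_{k+1}-w_k)+(1-\lambda)\,\theta y_{k+1}.$$

The weights satisfy

$$
\begin{aligned}
(1-\theta_k^2)\lambda&=\frac{(1-\theta_k)^2}{1-\theta}\le1-\theta,\\
(1-\theta_k^2)(1-\lambda)\theta&=(1-\theta)\theta_k^2-\frac{(\theta_k-\theta)^2}{1-\theta}\le(1-\theta)\theta_k^2.
\end{aligned}
$$

Since $L_k-m=L_k(1-\theta_k^2)$ and $L_k\theta_k^2=m$, convexity of $\|\cdot\|^2$ gives

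$$\frac{L_k-m}2\|x_{k+1}-w_{k+1}\|^2\le(1-\theta)\frac{L_k}2\|y_{k+1}-w_k\|^2+\frac m2\theta(1-\theta)\|y_{k+1}\|^2.$$

Strong convexity of $f$ on the segment from $0$ to $y_{k+1}$ gives

$$f(w_{k+1})\le(1-\theta)f(y_{k+1})-\frac m2\theta(1-\theta)\|y_{k+1}\|^2.$$

Add the last two inequalities. ∎

*Proof of Theorem 1.* Chain Lemma 2 with Lemma 1 at $w=w_k$, and divide by $(L_k-m)/2$. As $L_{k+1}\ge L_k$ and $f\ge0$,

$$V_{k+1}\le\frac{2f(w_{k+1})}{L_k-m}+\|x_{k+1}-w_{k+1}\|^2\le(1-\theta)V_k.$$

It remains to bound $V_1$ in terms of $R=\|x_0\|$. Lemma 1 with $k=0$ and $w=0$ implies

$$\frac{2f(y_1)}{L_0-m}+\|y_1\|^2\le R^2.$$

This gives (5) for $k=0$, and also $\|y_1\|\le R$. Moreover, $f(w_1)\le f(y_1)$ by convexity, and $x_1-w_1=(\theta+\beta_0)y_1-\beta_0x_0$ with $\theta+\beta_0\le1$. Hence

$$V_1\le\frac{2f(y_1)}{L_0-m}+\big(\|y_1\|+\beta_0R\big)^2\le(1+\beta_0)^2R^2\le\frac{4R^2}{(1+\theta)^2}.$$

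For $k\ge1$, Lemma 1 at $w=w_k$ now yields

$$f(y_{k+1})\le\frac{L_k-m}2\,V_k\le\frac{\bar L(1-\theta^2)}2\,(1-\theta)^{k-1}\,\frac{4R^2}{(1+\theta)^2}=\frac{2\bar L}{1+\theta}(1-\theta)^kR^2.\qquad∎$$
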